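# Learning Quantum Channels with Markov Choi States in Diamond Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tomography learns a one-dimensional $n$-qubit channel in Choi trace norm from polynomially many samples if the conditional mutual information (CMI) of its Choi state decays exponentially. Here we determine how much of this efficiency survives in the diamond norm. For CMI bounded by $ae^{-|B|/\xi}$, with fixed $a\ge1$ and $\xi>0$, the optimal number of queries at small constant error is $2^{\Theta(\min\{\xi,1\}n)}$. If instead the CMI vanishes across every $w$ consecutive sites, then $\mathrm{poly}(n,2^w,1/\varepsilon)$ queries suffice for error $\varepsilon$. Our protocol performs tomography on windows while feeding adaptively chosen entangled states to the other qubits, and it is not time efficient. We prove that these demands are unavoidable even for constant $w$. Learning with polynomially many queries requires $\Omega(n/\log n)$ adaptive rounds and inputs entangled over $\Omega(n/\log n)$ qubits, and learning in polynomial time would imply $\mathsf{QMA}_1\subseteq\mathsf{BQP}$.

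## I. Introduction

A model of a quantum process is most useful when it is accurate on every input, which is the guarantee expressed by the diamond norm. For a general channel on $n$ qubits, this guarantee costs $\Theta(16^n/\varepsilon^2)$ queries [1, 2]. Scalable tomography must therefore rely on structure.

Liu and Wild [3] recently identified one useful kind of structure. If the conditional mutual information (CMI) of the Choi state decays with length $\xi$ along a chain, then $(n/\varepsilon)^{O(\xi+1)}$ local randomized measurements determine that state in trace norm. This is an average-case guarantee. Converting it to the diamond norm costs $2^{\Omega(n)}$ samples however small $\xi$ is. Liu and Wild remove this loss for Pauli channels and ask whether a similar approach gives tight diamond norm bounds in general.

In this work, we answer their question with lower and upper bounds that match up to a constant factor in the exponent. No protocol is efficient for any positive decay length: the optimal number of queries is $2^{\Theta(\min\{\xi,1\}n)}$. The exponent does, however, vanish with $\xi$. When the Choi state is an exact Markov chain of constant width, polynomially many queries suffice. This needs no assumption on the Kraus rank, the spectrum, the light cone, or the decay of ordinary correlations.

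The upper bound is the technically difficult part. A Markov channel can have branches that random inputs activate with probability $2^{-\Omega(n)}$, and the learner has to find them all. We show that every such branch can be found by watching small windows, provided the inputs outside the window are chosen adaptively. We then construct exactly Markov channels that force every polynomial-query protocol to use many rounds and highly entangled inputs. Unless $\mathsf{QMA}_1\subseteq\mathsf{BQP}$, it also needs superpolynomial time.

Several earlier works are related to ours. Tomography of exact and approximate Markov states is studied in Refs. [4–6], with guarantees in fidelity or trace norm. Shallow unitary circuits can be learned in diamond norm [7] by using their light cones, which our channels need not have. Exponential gains from adaptivity are known for learning states with restricted measurements [8, 9]. Reference [9] uses a hidden prefix, as does the classical LeadingOnes problem [10] on which our round lower bound is based. Our protocol also draws on classical learning theory: tests indexed by prefixes and suffixes [11], the separation of known from unexplored states [12], barycentric spanners [13], and a determinant potential [14]. The main new ingredient is a stability bound for noncommuting Markov Choi states, Proposition 9.

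## II. Setting

Let $\Lambda$ be a channel on a chain of $n$ qubits. We use its unnormalized Choi operator
$$J=\sum_{x,y}|x\rangle\langle y|_{\rm in}\otimes\Lambda(|x\rangle\langle y|)_{\rm out},$$
so that $\mathrm{tr}_{\rm out}J=\mathbb I$ and the Choi state is $2^{-n}J$. A site consists of one input and one output qubit. For a positive operator $\rho$ on some of the inputs, extended by the identity, set $\|X\|_\rho=\|\rho^{1/2}X\rho^{1/2}\|_1$. Then
$$\|\Lambda-\Lambda'\|_\diamond=\max_\rho\|J-J'\|_\rho ,\tag{1}$$
where the maximum is over states of all inputs [15]. Entropies are in bits.

**Definition 1 (Markov Choi states).** The class $\mathsf M(w,\mu)$ consists of the channels whose Choi state satisfies $I(A:C\mid B)\le\mu$ for every partition of the chain into consecutive intervals $A,B,C$ with $|B|=w$. Channels in $\mathsf M(w,0)$ are *exactly Markov with width $w$*. A channel has *$(a,\xi)$-decaying CMI* if it lies in $\mathsf M(w,ae^{-w/\xi})$ for all $w$.

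Reference [3] imposes the bound $ae^{-|B|/\xi}$ on all ordered subsets $A<B<C$. We call this the *strong form*. Our upper bound needs only Definition 1, and our lower bound for decaying CMI holds even in the strong form.

A protocol may apply arbitrary quantum operations between queries. It learns a class to error $\varepsilon$ if, for each $\Lambda$ in the class, it outputs with probability at least $2/3$ a classical description of a map $\hat\Lambda$ with $\|\hat\Lambda-\Lambda\|_\diamond\le\varepsilon$.

For a positive operator $\sigma$ on the inputs of a region $S$, write
$$X[\sigma]=\mathrm{tr}_S(\sigma X),\tag{2}$$
where the trace covers both the inputs and outputs of $S$. If $\sigma$ is a state on the complement of a window, we call $J[\sigma]$ the *response* of the window. It is the Choi operator of the channel seen there when the other qubits are prepared in $\sigma^{\mathsf T}$ and later discarded. Reference [3] measures responses to maximally mixed $\sigma$.

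The following example shows why other inputs are needed. For $s\in\{0,1\}^n$, the *lock channel* $\Lambda_s$ measures its input in the computational basis and, on outcome $x$, outputs the bits
$$y_i=\mathbf 1[x_1\cdots x_i=s_1\cdots s_i].\tag{3}$$
It is exactly Markov with width one. Changing the last bit of $s$ moves the Choi state by $O(2^{-n})$, but moves the channel by $2$ in diamond norm.

## III. Learning protocol

A lock can be opened one bit at a time, because each correct bit changes a local response. Our protocol applies this idea without knowing where, or in which basis, progress will appear. It keeps the set of channels consistent with the data, and it next probes with an input on which two of them disagree.

Divide the chain into *blocks* of $w$ sites, the last possibly shorter. A *window* is a union of at most ten consecutive blocks. We write $L$ and $R$ for the regions to its left and right, and use subscripts for marginals. After padding the chain with empty blocks, we also form disjoint *cells* $C_1,\dots,C_n$ of three blocks each (Appendix A). The *smoothing* of an input state $\rho$ depolarizes a random cell:
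$$\bar\rho=\frac1n\sum_{k=1}^n\rho_{\overline{C_k}}\otimes\frac{\mathbb I_{C_k^{\rm in}}}{\dim C_k^{\rm in}}.\tag{4}$$
All tolerances are set by
$$N=\lceil 1000\,n\,4^{10w}/\varepsilon\rceil,\qquad \delta=N^{-30}.\tag{5}$$

> **Algorithm 1.** Local tomography with adaptive exterior inputs.
>
> **Input:** queries to $\Lambda\in\mathsf M(w,\mu)$; accuracy $\varepsilon$.
>
> Set $\sigma_0=\mathbb I/2^n$. For $t=1,\dots,720\,n\,4^{10w}+1$:
>
> 1. Set $\pi=\frac1t\sum_{s<t}\sigma_s$.
> 2. For every window, estimate $J[\pi_L\otimes\pi_R]$ and $J[\pi_{LR}]$ to trace norm error $\delta/3$.
> 3. Let $\mathcal V$ be the set of channels in $\mathsf M(w,\mu)$ whose responses are within $\delta/3$ of these estimates. Abort if $\mathcal V$ is empty.
> 4. If $\mathcal V$ has diamond norm diameter at most $\varepsilon$, return any of its elements.
> 5. Otherwise, choose Choi operators $K,K'$ from $\mathcal V$ and a state $\rho$ with $\|K-K'\|_\rho>\varepsilon$. Set $\sigma_t=\bar\rho$.

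**Theorem 1 (Diamond norm learning).** *There is an absolute constant $c$ with the following property. Let $1\le w\le n$, let $\varepsilon\in(0,1)$ and $\beta\in(0,1/2)$, and suppose that*
$$0\le\mu\le(2^{-n}\varepsilon)^c.\tag{6}$$
*For every $\Lambda\in\mathsf M(w,\mu)$, Algorithm 1 returns a channel within $\varepsilon$ of $\Lambda$ in diamond norm with probability at least $1-\beta$. It uses*
$$(n2^w/\varepsilon)^{O(1)}\ln(1/\beta)$$
*queries in $n2^{O(w)}$ rounds. After each query it makes single-qubit Pauli measurements on at most $10w$ adjacent qubits.*

The theorem bounds only the number of queries. The exterior inputs are general states, and steps 3–5 are exhaustive searches.

We outline the proof here and give the details in Appendices B and C. Call a new input *covered* if the true responses to it are bounded, as operators, by a polynomial multiple of the responses already measured, plus a small constant. An input that is not covered increases the determinant of an accumulated response, which can happen only $n2^{O(w)}$ times. It therefore suffices to show that every consistent candidate $K$ agrees with the true $J$ on a covered input.

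To do so, we interpolate between $J$ and $K$, using $K$ to the left of a moving cut and $J$ to its right. Coverage and the Markov property ensure that the right half amplifies errors only polynomially. The left half has no such guarantee, since the candidate may have hidden branches of its own. We remove these branches with local filters. The removed pieces are positive, so their weight can be bounded by local responses of the true channel. Finally, trace preservation shows that the candidate has almost no weight left for any other behavior.

Choosing $w$ proportional to $\xi n$ gives the following consequence.

**Corollary 2 (Exponentially decaying CMI).** *Let $a\ge1$, $\xi>0$ and $\varepsilon\in(0,1)$. Channels with $(a,\xi)$-decaying CMI can be learned to error $\varepsilon$ with*
$$(2^na/\varepsilon)^{c_1\xi}\,(2n/\varepsilon)^{c_2}$$
*queries, where $c_1$ and $c_2$ are absolute constants.*

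## IV. Lower bounds

We now show how far these results can be improved. The proofs are in Appendix D.

### A. Exponentially decaying CMI

A lock on the first part of the chain can conceal an arbitrary channel on the rest. Random inputs rarely open the lock, so the concealed channel contributes very little CMI.

**Theorem 3 (Exponential cost at every decay length).** *Let $a\ge1$ and $\xi>0$, and let $\varepsilon$ be below a sufficiently small absolute constant. Suppose that*
$$\ell=\left\lfloor\frac{\xi\ln2}{1+\xi\ln2}\,(n-\log_24n)\right\rfloor\ge1.$$
*Learning channels with $(a,\xi)$-decaying CMI to error $\varepsilon$ requires $\Omega(16^\ell/\varepsilon^2)$ queries. This holds even under the strong form of the assumption.*

Fix $a\ge1$, $\xi>0$ and a small $\varepsilon$, and let $Q$ be the optimal number of queries. Theorem 3, Corollary 2 and general tomography [1, 2] give
$$\frac{4\xi\ln2}{1+\xi\ln2}-o(1)\;\le\;\frac{\log_2Q}{n}\;\le\;\min\{c_1\xi,4\}+o(1).\tag{7}$$
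Thus $Q=2^{\Theta(\min\{\xi,1\}n)}$, with absolute constants in the exponent. The same construction shows that the constant $c$ in Eq. (6) cannot be smaller than one.

### B. Exactly Markov channels

Algorithm 1 asks more of an experiment than randomized measurements do. Each additional demand is necessary.

**Theorem 4 (Rounds, entanglement and time).** *Fix an error $\varepsilon<1$.*

*(a) A protocol that learns $\mathsf M(1,0)$ in $r$ rounds of at most $q$ parallel queries satisfies $q\ge2^{(n-1)/r}/(n+1)$, even if it has quantum memory.*

*(b) Suppose that in every query the reduced input state is a mixture of products over groups of at most $g$ qubits. Then learning $\mathsf M(3,0)$ requires at least $\frac13\,2^{(n/g-1)/4}$ queries.*

*(c) If a polynomial-time quantum algorithm learns $\mathsf M(7,0)$, then $\mathsf{QMA}_1\subseteq\mathsf{BQP}$, and hence $\mathsf{NP}\subseteq\mathsf{BQP}$.*

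Part (a) with $r=1$ applies to every nonadaptive scheme, including that of Ref. [3]. It also shows that a polynomial-query protocol needs $\Omega(n/\log n)$ rounds. For constant $w$, the $O(n)$ rounds of Algorithm 1 are therefore optimal up to a logarithmic factor.

## V. Discussion and outlook

The two norms probe different scales of the CMI. Learning in Choi trace norm uses windows across which the CMI is $1/\mathrm{poly}(n)$ [3]. Learning in diamond norm uses windows across which it is $2^{-\Theta(n)}$, and Theorem 3 shows that the resulting cost is unavoidable. In both cases, measurements inside the windows are sufficient.

We have not optimized the exponents in our upper bound, and they are far too large for practical use. The exact growth rate in Eq. (7) remains open. Our hard instances also transmit signals across the whole chain, so they do not rule out efficient protocols under additional assumptions such as a finite light cone. Finally, it would be interesting to know whether exactly Markov channels in two dimensions can be learned with polynomially many queries.

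## Appendix A: Definitions and notation

**Geometry.** Set $d=2^w$ and $D=4^w$. A block has input dimension at most $d$ and total dimension at most $D$. Equation (5) gives $N\ge1000\,nD^{10}$.

Number the physical blocks $8,\dots,7+\lceil n/w\rceil$, and let every other integer label an empty block of dimension one. For $0\le k\le n$, define
$$C_k=\{3k-2,3k-1,3k\},\qquad L_k=\{j<3k-2\},\qquad R_k=\{j>3k+7\}.$$
The pairs $(L_k,R_k)$ and $(L_k,R_{k-1})$ enclose windows of ten and seven blocks. The region $R_0$ contains the whole chain, and all blocks from $3n+6$ on are empty.

**Two elementary facts.** We use the following repeatedly:
$$X_{AB}\le d_B\,X_A\otimes\mathbb I_B\quad\text{for }X_{AB}\ge0,\tag{A1}$$
$$\|X\|_\rho\le\kappa\|X\|_{\rho'}\quad\text{whenever }\rho\le\kappa\rho'.\tag{A2}$$
For rank-one $X$, the first follows from the Schmidt decomposition and Cauchy–Schwarz, and it extends by linearity. The second holds because $\rho^{1/2}=\sqrt\kappa\,V\rho'^{1/2}$ for a contraction $V$.

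**Negligible errors.** Put $\mu_0=(2^nN)^{-c_0}$, where $c_0$ is an absolute constant. A quantity is *moderate* if it is at most $(2^nN)^{c'}$, and *negligible* if it is at most $(2^nN)^{c'}\mu_0^{1/c'}$. Here $c'$ denotes an absolute constant that does not depend on $c_0$.

Taking a fixed root of a negligible quantity, or multiplying it by a moderate one, only increases $c'$. Each estimate below does this a bounded number of times, uniformly in $k$. We may therefore fix $c_0$ at the end so that every negligible quantity that occurs is at most $N^{-40}$.

We write $X\simeq Y$ if $\|X-Y\|_1$ is negligible, and $X\lesssim Y$ if $X\le Y+\eta\mathbb I$ with $\eta$ negligible. A completely positive (CP) map $\Gamma$ is moderate if $\|\Gamma^*(\mathbb I)\|$ is. All dimensions are moderate, so moderate CP maps preserve both relations.

Let $\Omega_{ABC}$ be positive definite with moderate trace. We call it *Markov at $B$* if $I(A:C\mid B)$ is negligible for $\Omega/\mathrm{tr}\,\Omega$. When $B$ is a block, $A$ and $C$ are its two sides.

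## Appendix B: Stability on covered inputs

We begin with four lemmas. The first follows the resolvent method of Petz [16], and bounds of this type appear in Refs. [17, 18]. We include a proof because we need a form that does not depend on small eigenvalues.

**Lemma 5 (Square roots).** *If $\omega_{ABC}$ is a positive definite state with $I(A:C\mid B)\le\mu$, where $0<\mu\le1$, then*
$$\big\|\omega^{1/2}-\omega_{AB}^{1/2}\omega_B^{-1/2}\omega_{BC}^{1/2}\big\|_2\le3\sqrt{d_A}\,\mu^{1/4}.$$

*Proof.* On the Hilbert–Schmidt spaces of $ABC$ and $AB$, define
$$\Delta(X)=\omega X\omega_{BC}^{-1},\qquad\Delta_0(X)=\omega_{AB}X\omega_B^{-1},\qquad U(X)=X\omega_B^{-1/2}\omega_{BC}^{1/2}.$$
Then $U$ is an isometry and $U^\dagger\Delta U=\Delta_0$. The vectors $v_0=\mathbb I_A\otimes\omega_B^{1/2}$ and $v=Uv_0$ have norm $\sqrt{d_A}$. Set
$$u_t=(\Delta+t)^{-1}v-U(\Delta_0+t)^{-1}v_0.$$
Expanding gives
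$$g(t):=\langle v,(\Delta+t)^{-1}v\rangle-\langle v_0,(\Delta_0+t)^{-1}v_0\rangle=\langle u_t,(\Delta+t)u_t\rangle\ge t\|u_t\|^2.$$
The CMI in nats equals $\langle v,\Delta\ln\Delta\,v\rangle-\langle v_0,\Delta_0\ln\Delta_0\,v_0\rangle$. Insert $x\ln x=\int_0^\infty\big(\frac x{1+t}-1+\frac t{x+t}\big)dt$. The first two terms cancel in the difference, so
$$\int_0^\infty t^2\|u_t\|^2dt\le\int_0^\infty t\,g(t)\,dt\le\mu.\tag{B1}$$

The operator to be bounded is $\Delta^{1/2}v-U\Delta_0^{1/2}v_0=-\frac1\pi\int_0^\infty t^{1/2}u_t\,dt$. Clearly $\|u_t\|\le2\sqrt{d_A}/t$. By Eq. (A1), $\|\Delta v\|^2=\mathrm{tr}(\omega^2\omega_{BC}^{-1})\le d_A$, and likewise for $\Delta_0v_0$. The identity $(\Delta+t)^{-1}=t^{-1}-t^{-1}(\Delta+t)^{-1}\Delta$ then gives $\|u_t\|\le2\sqrt{d_A}/t^2$.

The ranges $t<\mu^{1/2}$ and $t>\mu^{-1/2}$ thus each contribute at most $4\sqrt{d_A}\,\mu^{1/4}$ to $\int t^{1/2}\|u_t\|\,dt$. By Eq. (B1) and Cauchy–Schwarz, the remaining range contributes at most $\sqrt{\mu\ln(1/\mu)}\le\mu^{1/4}$. ∎

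Multiplying this approximation by its adjoint, in either order, shows that an operator that is Markov at $B$ is recovered by its Petz channel:
$$\Omega\simeq\Omega_{BC}^{1/2}\Omega_B^{-1/2}\,\Omega_{AB}\,\Omega_B^{-1/2}\Omega_{BC}^{1/2}.\tag{B2}$$
The same holds with $A$ and $C$ exchanged.

**Lemma 6 (One-sided operations).** *Let $\Omega_{ABC}$ be Markov at $B$, and let $\Gamma$ be a moderate CP map acting on $A$ alone or on $C$ alone. If $\Gamma(\Omega)$ is positive definite with trace at least one, then it is Markov at $B$.*

*Proof.* After rescaling, $\Gamma$ is one outcome of an instrument. Its probability $p$ in the normalized state has $1/p$ moderate. By data processing and the chain rule, the CMI averaged over outcomes is at most the original CMI. The CMI of this outcome is therefore at most $1/p$ times the original. ∎

The next lemma shows that a single input on one side of a block dominates all others.

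**Lemma 7 (Dominating input).** *Let a Choi operator $K$ be Markov at a block $j$, and let $S$ be one of the two sides of $j$. There is a state $\lambda$ on the inputs of $S$ such that*
$$\mathrm{tr}_{S^{\rm out}}K\lesssim D^2\,\mathbb I_{S^{\rm in}}\otimes K[\lambda].$$

*Proof.* By Eq. (B2), $K\simeq\tilde K$, where $\tilde K\ge0$ is obtained from $K_{Sj}$ by a channel acting on $j$. Hence $P=\mathrm{tr}_{S^{\rm out}}\tilde K$ is a sum of at most $D^2$ tensor products of Hermitian operators across the cut between $S^{\rm in}$ and the rest. Their first factors span a real space of dimension $r\le D^2$.

By Auerbach's lemma and the Hahn–Banach theorem, this space has a basis $A_i$ with $\|A_i\|=1$ and Hermitian duals $\phi_i$ with $\|\phi_i\|_1=1$. Let $\phi_i^\pm$ be the positive and negative parts of $\phi_i$. Then
$$P=\sum_{i=1}^rA_i\otimes\big(P[\phi_i^+]-P[\phi_i^-]\big)\le\sum_{i=1}^r\mathbb I\otimes P\big[|\phi_i|\big].$$
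Take $\lambda=\frac1r\sum_i|\phi_i|$. ∎

We next turn an operator inequality on one block into a bound on a map that rebuilds half of the chain.

**Lemma 8 (Transfer).** *Let $\Omega$ on $A_0B_1B_2C$ be Markov at $B_1$ and at $B_2$, and put $\omega=\Omega_{B_1B_2C}$. Let $X=\Gamma(\Omega)$ for a moderate CP map $\Gamma$ from $A_0$ to $A=A'A''$. Suppose that*
$$X_{A'B_1}\le\mathbb I_{A'}\otimes(\kappa\,\omega_{B_1}+\eta\mathbb I),$$
*with $\kappa>0$ moderate and $\eta\ge0$. Then there is a CP map $\mathcal F$ from $B_2$ to $AB_1B_2$ such that*
$$\mathrm{tr}_{A''B_1B_2}\mathcal F(Z)\le\kappa\,\mathrm{tr}(Z)\,\mathbb I_{A'}\quad\text{for all }Z\ge0,\tag{B3}$$
$$\|X-\mathcal F(\omega_{B_2C})\|_1\le2\sqrt{\eta\,d_{A'}d_{B_1}\mathrm{tr}X}+\text{negligible}.\tag{B4}$$

*Proof.* As in Ref. [19], we smooth with the contraction $F=(\kappa\omega_{B_1})^{1/2}(\kappa\omega_{B_1}+\eta)^{-1/2}$. Since $(\sqrt{x+\eta}-\sqrt x)^2\le\eta$, the hypothesis gives $\mathrm{tr}[(\mathbb I-F)^2X]\le\eta\,d_{A'}d_{B_1}$. By Cauchy–Schwarz,
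$$\|X_{AB_1}-FX_{AB_1}F\|_1\le2\sqrt{\eta\,d_{A'}d_{B_1}\mathrm{tr}X}.\tag{B5}$$
The positive operator $Y=\omega_{B_1}^{-1/2}FX_{AB_1}F\omega_{B_1}^{-1/2}$ satisfies $Y_{A'B_1}\le\kappa\mathbb I$. In particular, its norm is moderate.

Let $\mathcal P$ be the Petz channel of $\Omega$ from $B_1$ to $B_1B_2C$. Applying $\Gamma$ to Eq. (B2) gives $X\simeq\mathcal P(X_{AB_1})$. Hence $X$ is within the error in Eq. (B4) of $\mathcal P(FX_{AB_1}F)=\omega^{1/2}Y\omega^{1/2}$.

The marginal $\omega$ is Markov at $B_2$. Lemma 5 gives $\omega^{1/2}\simeq V\omega_{B_2C}^{1/2}$ with $V=\omega_{B_1B_2}^{1/2}\omega_{B_2}^{-1/2}$. Since $Y$ and $\omega_{B_2C}$ act on disjoint systems,
$$\omega^{1/2}Y\omega^{1/2}\simeq V(Y\otimes\omega_{B_2C})V^\dagger.$$
Define $\mathcal F(Z)=V(Y\otimes Z)V^\dagger$, which proves Eq. (B4). Equation (B3) follows from $Y_{A'B_1}\le\kappa\mathbb I$ and $\mathrm{tr}_{B_1}V^\dagger V=\mathbb I_{B_2}$. ∎

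We can now prove the central estimate. Coverage is assumed for $J$ only.

**Proposition 9 (Stability).** *Let $J$ and $K$ be Choi operators of channels in $\mathsf M(w,\mu_0)$. Let $\pi$ and $\rho$ be input states with $\pi\ge\mathbb I/(2^nN)$, and put $\sigma=\bar\rho$. Suppose that every window satisfies the agreement conditions*
$$\|(J-K)[\pi_L\otimes\pi_R]\|_1<\delta,\qquad\|(J-K)[\pi_{LR}]\|_1<\delta,\tag{B6}$$
*and the coverage conditions*
$$J[\pi_L\otimes\sigma_R]<N^2J[\pi_L\otimes\pi_R]+\delta\mathbb I,\qquad J[\sigma_{LR}]<N^2J[\pi_{LR}]+\delta\mathbb I.\tag{B7}$$
*Then $\|J-K\|_\rho\le1/N$.*

*Proof.* The inequalities (B6) and (B7) are strict, and they hold trivially for empty windows. By continuity we may assume that $J$, $K$ and $\rho$ are positive definite, at the price of replacing $\mu_0$ by $2\mu_0$. Then $J$ and $K$ are Markov at every block. For a short or empty block, this holds because one of its sides is empty.

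*Step 1: rebuilding the right half of $J$.* For $0\le k\le n$ we construct a CP map $\mathcal E_k$, acting on the blocks $j\ge3k+6$, such that
$$\|\mathcal E_k(Y)\|_{\sigma_{R_k}}\le N^2\|Y[\pi_{R_k}]\|_1\quad\text{for all Hermitian }Y,\tag{B8}$$
$$\|\mathcal E_k(J)-J\|_{\pi_{L_k}\otimes\sigma_{R_k}}\le N^{-14}.\tag{B9}$$
Here $Y$ may also be supported on other blocks. At the endpoints, take $\mathcal E_0(Y)=\mathrm{tr}(\pi Y)J$ and let $\mathcal E_n$ be the identity. Both satisfy these bounds.

For other $k$, write $L=L_k$ and $R=R_k$. Apply Lemma 8, with the chain read from right to left, to
$$\Omega=(\pi_L\otimes\pi_R)^{1/2}J(\pi_L\otimes\pi_R)^{1/2}.$$
Take $A_0=A''=R$, $B_1=3k+7$, $B_2=3k+6$, and $A'$ trivial. Let $\Gamma$ be conjugation by $\sigma_R^{1/2}\pi_R^{-1/2}$. Lemma 6 supplies the Markov hypotheses, and Eq. (B7) allows $\kappa=N^2$ and $\eta=D^9\delta$. With the resulting map $\mathcal F$, set
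$$\mathcal E_k(Y)=\sigma_R^{-1/2}\,\mathcal F\big(\mathrm{tr}_{B_1}Y[\pi_R]\big)\,\sigma_R^{-1/2}.$$
Equation (B3) says that $\mathcal F/N^2$ is trace nonincreasing, which gives Eq. (B8). Since $\mathrm{tr}X\le d^{10}$, the error in Eq. (B4) is at most $N\sqrt\delta$, which gives Eq. (B9).

Equations (A1), (A2) and (B8) also imply $\|\mathcal E_k(Y)\|_\sigma\le2^nN^2\|Y\|_1$. Negligible errors thus remain negligible in $\|\cdot\|_\sigma$ after one application of $\mathcal E_k$.

*Step 2: moving the cut on a tested input.* For $1\le k\le n$, let $\mathcal D_k=\mathcal E_k-\mathcal E_{k-1}$. This map acts on the blocks $j\ge3k+3$. We claim that
$$\big\|\mathcal D_k(K[\pi_{L_k}])\big\|_{\sigma_{R_{k-1}}}\le N^{-13}.\tag{B10}$$
To see this, write
$$\mathcal D_kK=\mathcal E_k(K-J)-\mathcal E_{k-1}(K-J)+(\mathcal E_kJ-J)-(\mathcal E_{k-1}J-J)$$
and contract each term with $\pi_{L_k}$. By Eq. (A1), $\sigma_{R_{k-1}}\le d^3\sigma_{R_k}$ and $\pi_{L_k}\le d^3\pi_{L_{k-1}}$. The first two terms are therefore at most $d^3N^2\delta$ each, by Eqs. (B6) and (B8). The last two are at most $d^3N^{-14}$ each, by Eq. (B9). Their sum is at most $N^{-13}$.

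*Step 3: filtering the candidate.* Fix $1\le k\le n$. Write $L=L_k$, and call the three blocks of $C_k$, in order, $b_-$, $b$ and $b_+$. Let $\lambda$ and $\nu$ be the states that Lemma 7 provides for $K$ on $L_k$ and $R_k$. Introduce a flag qubit and the operator
$$|0\rangle\langle0|\otimes K[\pi_L]+N^{-7}|1\rangle\langle1|\otimes K[\lambda].$$
It arises from $K$ by a CP map on $L$, so it is Markov at $b$, with the flag on the left. By Eq. (B2), a channel on $b$ recovers the flag and $b_-$. Let $T_k$ be the image of the flag projector $|0\rangle\langle0|$ under the adjoint of this channel. Then $T_k$ acts on $b$, satisfies $0\le T_k\le\mathbb I$, and obeys
$$\mathrm{tr}_{b_-b}\big(T_k(K[\pi_L]+N^{-7}K[\lambda])\big)\simeq\mathrm{tr}_{b_-b}K[\pi_L].$$
Rearranging and dropping positive terms yields
$$\mathrm{tr}_{b_-b}\big(T_kK[\lambda]\big)\lesssim N^7\,\mathrm{tr}_{b_-b}K[\pi_L],\tag{B11}$$
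$$\mathrm{tr}_{b_-b}\big((\mathbb I-T_k)K[\pi_L]\big)\lesssim N^{-7}\,\mathrm{tr}_{b_-b}K[\lambda].\tag{B12}$$
The choice of $\nu$ gives $K[\pi_{L_kR_k}]\lesssim D^2K[\pi_L\otimes\nu]$. Contracting Eq. (B12) with $\nu$ and using $\mathrm{tr}K[\lambda\otimes\nu]\le d^{10}$, we obtain
$$\mathrm{tr}\big((\mathbb I-T_k)K[\pi_{L_kR_k}]\big)\le N^{-6}.\tag{B13}$$

We now undo the disturbance caused by measuring $T_k$. Let $R'$ be the region to the right of $C_k$. In the Choi state of $K$, the chain rule gives
$$I(b:LR'\mid b_-b_+)\le I(L:bb_+\mid b_-)+I(Lb_-b:R'\mid b_+),$$
which is negligible. By Eq. (B2), there is a channel $\mathcal H_k$ from $b_-b_+$ to $C_k$ with $\mathcal H_k(\mathrm{tr}_bK)\simeq K$. Define CP maps on $C_k$ by
$$\mathcal T_k(Y)=\mathcal H_k\big(\mathrm{tr}_b(T_kY)\big),\qquad\mathcal N_k(Y)=\mathcal H_k\big(\mathrm{tr}_b((\mathbb I-T_k)Y)\big).$$
Their sum is a channel that fixes $K$ up to a negligible error.

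Put $K_0=K$ and $K_k=\mathcal T_k(K_{k-1})$. Maps on different cells commute and do not increase the trace norm, so their errors add. Moreover, replacing any $\mathcal T_j$ by $\mathcal T_j+\mathcal N_j$ can only increase the resulting positive operator. Hence
$$K_{k-1}\simeq K_k+\mathcal N_k(K_{k-1}),\qquad K_k\lesssim\mathcal T_k(K)\lesssim K.\tag{B14}$$

*Step 4: moving the cut on the new input.* We claim that
$$\|\mathcal D_k(K_k)\|_\sigma\le\tfrac12N^{-5}.\tag{B15}$$
Write $L=L_k$ and $R=R_{k-1}$. Apply Lemma 8 to $\Omega=\pi_L^{1/2}K\pi_L^{1/2}$ and $X=K_k$. Take $A_0=A=LC_k$, $A'=L^{\rm in}$, $B_1=3k+1$ and $B_2=3k+2$. The map $\Gamma$ is conjugation by $\pi_L^{-1/2}$ followed by $\mathcal T_k\cdots\mathcal T_1$. Equation (B14), the choice of $\lambda$, and Eq. (B11) give, in turn,
$$X_{A'B_1}\lesssim(T_kK)_{A'B_1}\lesssim D^2\,\mathbb I\otimes(T_kK[\lambda])_{B_1}\lesssim D^2N^7\,\mathbb I\otimes\omega_{B_1}.$$
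We may therefore take $\kappa=D^2N^7$ and negligible $\eta$. The lemma gives $K_k\simeq\mathcal F(\mathrm{tr}_{C_kB_1}K[\pi_L])$.

The maps $\mathcal F$ and $\mathcal D_k$ act on disjoint blocks. Up to a negligible error in $\|\cdot\|_\sigma$, we thus have $\mathcal D_k(K_k)=\mathcal F(Z)$, where
$$Z=\mathrm{tr}_{C_kB_1}\mathcal D_k(K[\pi_L]),\qquad\|Z\|_{\sigma_R}\le N^{-13}$$
by Eq. (B10). The Jordan decomposition of $\sigma_R^{1/2}Z\sigma_R^{1/2}$ lets us write $Z=Z_+-Z_-$ with $Z_\pm\ge0$. Their sum $Y=Z_++Z_-$ satisfies $\mathrm{tr}(\sigma_RY)\le N^{-13}$.

By Eq. (A1), $\sigma\le d^7\sigma_{LR}$ and $Y\le D\,\mathbb I_{B_2}\otimes\mathrm{tr}_{B_2}Y$. Equation (B3) then gives
$$\|\mathcal F(Z)\|_\sigma\le\mathrm{tr}\big(\sigma\mathcal F(Y)\big)\le d^7D\,\mathrm{tr}\big(\sigma_{LR}\,(\mathcal F(\mathbb I)\otimes\mathrm{tr}_{B_2}Y)\big)\le d^7D^2\kappa\,\mathrm{tr}(\sigma_RY).$$
This is at most $D^8N^{-6}$, which proves Eq. (B15).

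*Step 5: the weight removed by the filters.* Consider the positive operators $G_k=\mathcal E_k(K_k)$. They run from $G_0=J$ to $G_n=K_n$. Since $\mathcal N_k$ commutes with $\mathcal E_{k-1}$, Eqs. (B14) and (B15) give
$$\|G_{k-1}-G_k-\mathcal N_k(G_{k-1})\|_\sigma\le N^{-5}.$$
Summing, we find for every $k$ that
$$J=G_k+\sum_{j\le k}\mathcal N_j(G_{j-1})+\Theta_k,\qquad\|\Theta_k\|_\sigma\le nN^{-5}.\tag{B16}$$
In particular, $G_k\le J-\Theta_k$. This inequality lets us bound the removed weight in terms of $J$.

Equations (4) and (A1) imply
$$\rho\le d^3\rho_{\overline{C_k}},\qquad\rho_{\overline{C_k}}\le nd^3\sigma,\qquad\rho_{\overline{C_k}}\le nd^7\sigma_{L_kR_k}.$$
Because $\mathcal H_k$ preserves the trace,
$$\begin{aligned}\mathrm{tr}\big(\rho\,\mathcal N_k(G_{k-1})\big)&\le d^3\,\mathrm{tr}\big(\rho_{\overline{C_k}}(\mathbb I-T_k)G_{k-1}\big)\\&\le nd^{10}\,\mathrm{tr}\big((\mathbb I-T_k)J[\sigma_{L_kR_k}]\big)+n^2d^6N^{-5}.\end{aligned}$$
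By Eqs. (B7), (B6) and (B13), the last trace is at most $N^2(N^{-6}+\delta)+D^{10}\delta\le2N^{-4}$. Each removed piece therefore has weight at most $N^{-3}$. Since $\rho\le nd^6\sigma$, Eq. (B16) with $k=n$ yields
$$\|J-K_n\|_\rho\le2N^{-2}.$$

Finally, $K_n\lesssim K$, and trace preservation gives $\mathrm{tr}(\rho K)=\mathrm{tr}(\rho J)=1$. Hence
$$\|K-K_n\|_\rho\le\mathrm{tr}\big(\rho(J-K_n)\big)+\text{negligible}\le3N^{-2}.$$
Thus $\|J-K\|_\rho\le5N^{-2}\le1/N$. ∎

## Appendix C: Query complexity

### 1. Proof of Theorem 1

Since $w\le n$, we have $2^nN\le(2^n/\varepsilon)^{33}$. Taking $c=33c_0$ in Eq. (6) ensures $\mu\le\mu_0$.

We first count queries. For a window of $v\le10w$ qubits, consider a Pauli coefficient $2^{-v}\mathrm{tr}\big((P\otimes P')J[\sigma]\big)$ of a response. Prepare $\sigma^{\mathsf T}$ outside the window and a uniformly random element of a product eigenbasis of $P^{\mathsf T}$ inside. Measure $P'$ on the output and multiply the two eigenvalues. The result is $\pm1$, and its mean is the desired coefficient.

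There are at most $N^2$ coefficients, and accuracy $\delta/(3N^3)$ for each gives trace norm error at most $\delta/3$. There are at most $10n$ nonempty windows and fewer than $N$ rounds. By Hoeffding's inequality, $N^{O(1)}\ln(1/\beta)$ queries make all estimates accurate with probability at least $1-\beta$. Assume this event. Then $\Lambda\in\mathcal V$ in every round, so any channel returned is correct. Moreover, every element of $\mathcal V$ satisfies Eq. (B6).

It remains to show that the algorithm returns. Let $\pi_t$ be the state in round $t$, and note that $\pi_t\ge\mathbb I/(2^nN)$. For each nonempty window, define
$$P_t=t^2J[\pi_{t,L}\otimes\pi_{t,R}]+N^{-32}\mathbb I,\qquad Q_t=t\,J[\pi_{t,LR}]+N^{-32}\mathbb I.$$
If round $t$ does not return, then $(t+1)\pi_{t+1}=t\pi_t+\sigma_t$. Therefore
$$P_{t+1}\ge P_t+t\,J[\pi_{t,L}\otimes\sigma_{t,R}],\qquad Q_{t+1}=Q_t+J[\sigma_{t,LR}].\tag{C1}$$

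Suppose that in this round none of these matrices has its determinant grow by a factor larger than $N$. All eigenvalues of $P_t^{-1/2}P_{t+1}P_t^{-1/2}$ are at least one, so $P_{t+1}\le NP_t$. Likewise $Q_{t+1}\le NQ_t$. With $t\le N$, Eq. (C1) then implies the coverage conditions (B7). Proposition 9 applies to both $K$ and $K'$ from step 5, and gives $\|K-K'\|_\rho\le2/N<\varepsilon$. This contradicts the choice of $\rho$.

Every round that does not return therefore multiplies one of at most $20n$ nondecreasing determinants by more than $N$. Each matrix has dimension at most $D^{10}$ and eigenvalues in $[N^{-32},N^4]$. There are thus at most $20n\cdot36D^{10}=720\,nD^{10}$ such rounds. ∎

### 2. Proof of Corollary 2

Take
$$w=\min\Big\{n,\;\big\lceil\xi\ln\big(a(2^n/\varepsilon)^c\big)\big\rceil\Big\}.$$
Then $\Lambda\in\mathsf M\big(w,(2^{-n}\varepsilon)^c\big)$. For $w=n$ this is automatic, and otherwise it follows from Definition 1. Now substitute $2^w\le2\big(a(2^n/\varepsilon)^c\big)^{\xi\ln2}$ into Theorem 1 with $\beta=1/3$. ∎

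## Appendix D: Proofs of the lower bounds

### 1. Proof of Theorem 3

We use the following result [1, Corollary 1.3]. For sufficiently small $\varepsilon$, learning an arbitrary channel of input and output dimension $m$ to diamond norm error $\varepsilon$ requires $\Omega(m^4/\varepsilon^2)$ queries. This holds even for adaptive, coherent protocols.

Call the first $h=n-\ell$ qubits the head and the others the tail. Given a channel $\Phi$ on $\ell$ qubits, define $\Lambda_\Phi$ as follows. Apply the lock (3) with $s=1^h$ to the head. Apply $\Phi$ to the tail if $y_h=1$, and the identity otherwise.

One query to $\Phi$ simulates a query to $\Lambda_\Phi$. Conversely, an estimate of $\Lambda_\Phi$ gives an equally accurate estimate of $\Phi$: fix the head input to $|1^h\rangle$ and discard the head output. It remains to bound the CMI for ordered subsets $A<B<C$.

*Case 1: $B$ contains a head site.* That site is classical, and given its value the two sides of the chain are in a product state. Hence $I(A:C\mid B)=0$.

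*Case 2: $B$ and $C$ lie in the tail.* Let $F$ be a copy of $y_h$, which equals one with probability $2^{-h}$. Given $F=0$, each tail site is in a pure state. Given $F=1$, the CMI is at most $2\log_2\dim C\le4\ell$. Therefore
$$I(A:C\mid B)\le H(F)+I(A:C\mid BF)\le(h+2+4\ell)\,2^{-h}\le4n\,2^{-h}.\tag{D1}$$
Our choice of $\ell$ makes this at most $e^{-\ell/\xi}\le ae^{-|B|/\xi}$.

*Case 3: $B$ is empty and $C$ begins at a head site $i$.* If $A$ is nonempty, then $A$ and $C$ are independent given the bit $y_{i-1}$. Hence $I(A:C)\le1\le a$.

These cases are exhaustive. ∎

With $\ell=\lfloor\alpha n\rfloor$ for any fixed $\alpha\in(0,1)$, the same family lies in $\mathsf M(1,4n2^{-(1-\alpha)n})$ by Eq. (D1), and it needs $\Omega(16^{\alpha n})$ queries. This shows that $c\ge1$ in Theorem 1.

### 2. Proof of Theorem 4

**(a)** Choose $s$ uniformly and use the lock channel $\Lambda_s$. Distinct locks are at diamond distance $2$, so the protocol must identify $s$.

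Reveal each measured string $x$ to the protocol, which can only help it. Given the transcript, the state of its memory is then independent of $s$. The protocol is thus equivalent to a randomized classical one, and we fix its randomness.

Each answer is the length of the common prefix of $x$ and $s$. Within a round, all answers are determined by the largest such length $p$ and the index of a query attaining it. Indeed, these data reveal the first $\min\{p+1,n\}$ bits of $s$. There are therefore at most $(q(n+1))^r$ transcripts. Each yields one guess for $s$, so $2/3\le(q(n+1))^r/2^n$.

**(b)** For a secret bit $s$, define a channel as follows. Apply controlled-$Z$ gates to all neighboring pairs, apply Hadamard gates, and measure to obtain $x$. Output $y_i=\mathbf 1[x_1=\dots=x_i=0]$ for $i<n$, and $y_n=s\cdot\mathbf 1[x=0^n]$.

Without the controlled-$Z$ gates, this channel is exactly Markov with width one. With them, its Choi state is conjugated by those gates on the inputs. Let $B$ consist of three consecutive sites, and undo the two gates inside $B$. This does not change $I(A:C\mid B)$. Every remaining gate acts entirely on one side of the middle site, so the CMI vanishes. Both channels thus lie in $\mathsf M(3,0)$.

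The two channels are at distance $2$. They differ only on the outcome $x=0^n$, which projects the input onto the linear cluster state.

Consider an input that is a product over groups of size at most $g$. At least $n/g-1$ edges of the chain join different groups. By averaging over random colorings, some two-coloring of the groups makes at least half of these edges bichromatic. The bichromatic edges then contain a matching of size $m\ge(n/g-1)/4$.

A graph state has a flat Schmidt spectrum of rank $2^r$, where $r$ is the binary rank of the adjacency matrix of the cut [20]. A forest has at most one perfect matching, so the submatrix on the matched vertices is invertible and $r\ge m$. The outcome $0^n$ therefore has probability at most $2^{-(n/g-1)/4}$. The same bound holds for mixtures.

Replacing the queries one at a time, the final states for $s=0$ and $s=1$ have trace distance at most $q\,2^{-(n/g-1)/4}$ after $q$ queries. Learning requires this distance to be at least $1/3$.

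**(c)** The following problem is $\mathsf{QMA}_1$-complete [21]. We are given nearest-neighbor projectors $h_1,\dots,h_{p-1}$ on a line of $p$ qudits of dimension $11$. We must decide whether $H=\sum_jh_j$ has a zero eigenvalue or satisfies $H\ge\gamma$, where $\gamma=1/\mathrm{poly}(p)\le1$.

Encode each qudit in four qubits, and extend each $h_j$ by the identity outside the legal subspace of its two qudits. This preserves the promise. Place $u=\lceil2p^2/\gamma\rceil$ copies of the line in a row, so that $n=4pu$.

For a secret bit $s$, define a channel as follows. On each copy, toss a fair coin $z$ and measure all $h_j$ with $j\equiv z\pmod 2$. A test passes if its outcome is zero. Then discard the input. Each qudit outputs the coin of its copy and a bit $f$, which equals one if all tests supported at or to the left of this qudit have passed. The other output qubits are zero, except for the last qubit of the chain, which carries $sf$.

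Condition on the classical output $(z,f)$ of an interior qudit. Its input takes part in at most one test, with a neighbor determined by $z$. The conditional Choi operator is a tensor product of a left factor and a right factor, with this input belonging to one of them. Hence the CMI across the qudit is zero. Any seven consecutive sites contain a whole qudit, so the channel lies in $\mathsf M(7,0)$.

Let $\Pi_z$ project onto the common kernel of the terms of parity $z$. The event that all tests pass has POVM element $M^{\otimes u}$, where
$$M=\tfrac12(\Pi_0+\Pi_1)\le\mathbb I-\frac H{2p}.$$
Simulate the learner on the channel with $s=0$, and accept if all tests pass in some query. This takes polynomial time, with exponentially small simulation error.

If $H\ge\gamma$, each query passes with probability at most $e^{-p}$, so the acceptance probability is $o(1)$.

If $H$ has a zero eigenvalue, then $u$ copies of a ground state pass with certainty, and the channels for $s=0$ and $s=1$ are at distance $2$. The learner's two output distributions must then differ by at least $1/3$ in total variation. The two runs coincide unless some query passes, so the acceptance probability is at least $1/3$. Repeating the simulation decides the problem in $\mathsf{BQP}$. ∎
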